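# Uniformly best measurement of all expectation values characterizes Jordan algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

Barndorff-Nielsen and Gill (2000) showed that the most informative measurement for a parameter of a quantum state usually depends on that state. Expectation values are an exception. Among unbiased measurements of the mean of an observable, the observable itself has least variance in all states at once.

We show that this exception determines the algebraic structure of the theory. Consider any complete order unit space, of finite or infinite dimension. Allow any class of measurements which contains the two-valued ones and is closed under mixing and rescaling. Suppose that for every expectation value a fixed unbiased measurement can come arbitrarily close to the least variance, uniformly in the state. Then the space is a JB-algebra, and the variance is given by the quantum formula. The converse holds when all measurements are allowed. No symmetry, self-duality or spectral theory is assumed. The proof also identifies the distributive law, which is missing from Segal's postulates for quantum mechanics, with a statistical rule: adding a quantity whose value is certain does not change a variance.

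In finite dimension, with all measurements allowed, it is enough that each expectation value has a measurement minimizing its Cramér–Rao bound at all interior states. Approximate attainability gives approximate Jordan identities, uniformly in the dimension. If the variance bound is also uniformly attainable in a locally tomographic composite with a spin-half particle, one obtains exactly the C\*-algebras.

## 1. Introduction

Braunstein and Caves (1994) identified Helstrom's quantum information as the largest Fisher information which a measurement can supply. Barndorff-Nielsen and Gill (2000) asked when one measurement supplies it for all parameter values. For a curve of pure spin-half states they found that this happens only along great circles. Otherwise one must first locate the state roughly and then adapt the measurement to it.

There is one important problem in which no adaptation is needed. Let the state $\rho$ be completely unknown, and let the parameter of interest be $\operatorname{trace}\rho A$. The spectral measurement of $A$ is then the best unbiased measurement, whatever $\rho$ may be. This is a form of Kadison's (1952) inequality; see also Holevo (1982). It gives a statistical meaning to the word *observable*: an observable is a uniformly best way of estimating an affine function of the state.

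In this paper we ask which statistical theories have observables in this sense. The question can be put for any convex set of states. Provided that all two-valued measurements are available, the answer is that the theory must be Jordan algebraic. In finite dimension it is then a direct sum of real, complex and quaternionic quantum systems, Euclidean balls, and copies of the exceptional system of Jordan, von Neumann and Wigner (1934).

The question is tied to an old one. Expectation values can be added, and outcomes of measurements can be squared, so that one can form
$$a\circ b=\tfrac14\{(a+b)^2-(a-b)^2\}.$$
Jordan, von Neumann and Wigner assumed that this product is distributive. Segal (1947) left the assumption out, and Sherman (1956) and Lowdenslager (1957) showed that it does not follow from his postulates. We prove that it is equivalent to the subadditivity of standard deviations, and even to the special case in which one summand is known with certainty.

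Other characterizations of Jordan state spaces are known. In arbitrary dimension, Alfsen and Shultz (2003) and Iochum and Shultz (1983) start from a spectral theory or from detailed conditions on faces. In finite dimension there are the Koecher–Vinberg theorem and the results of Barnum and Hilgert (2019) and Barnum, Ududec and van de Wetering (2023), which assume large symmetry groups. See Nakahira (2026) for a recent operational reconstruction. Closest to our work mathematically are Walsh (2018) and, in infinite dimension, Roelands and Tiersma (2025). They assume an order-reversing bijection of the open cone, homogeneous of degree $-1$. We use none of these characterizations, and our hypothesis concerns only the precision of estimates. The idea that statistical distinguishability might explain the quantum formalism goes back to Wootters (1981). The opposite passage, from Jordan algebras to information metrics, is studied by Ciaglia, Jost and Schwachhöfer (2023).

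Section 2 defines the variance bound, relates it to Fisher information, and recalls why it is uniformly attainable in a Jordan algebra. Section 3 proves the converse. In Section 4 we turn to attainability in terms of Fisher information, to approximate attainability, and to the step from Jordan algebras to complex quantum theory.

## 2. The variance bound and Fisher information

Let $V$ be a complete order unit space. Thus $V$ is an ordered real vector space with an Archimedean order unit $u$, and it is complete in the norm
$$\|a\|=\inf\{t\ge0:-tu\le a\le tu\}.$$
A *state* is a positive linear functional $\omega$ with $\omega(u)=1$. The states determine the order, the maximum $\max a=\max_\omega\omega(a)$ is attained, and $\|a\|=\max_\omega|\omega(a)|$. Equivalently, $V$ is the space of continuous affine functions on a compact convex set of states.

Until Section 4, a *measurement* $M$ is a finite family of real values $x_i$ and elements $e_i\ge0$ with $\sum e_i=u$. The outcome $i$ has probability $\omega(e_i)$. Write
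$$M_1=\sum x_ie_i,\qquad M_2=\sum x_i^2e_i,\qquad \operatorname{Var}_\omega M=\omega(M_2)-\omega(M_1)^2 .$$
We call $M$ *unbiased for* $a$ if $M_1=a$.

A theory need not allow every measurement. Call a class $\mathcal M$ *admissible* if it contains all measurements with at most two values, and is closed under random mixing and under the substitutions $x\mapsto\lambda x+\mu$. For such a class define the *variance bound*
$$v(\omega;a)=\inf\{\operatorname{Var}_\omega M: M\in\mathcal M,\ M_1=a\}.$$
The measurement in this infimum may be chosen with knowledge of $\omega$. We say that the bound is *uniformly attainable* if, for every $a\in V$ and $\varepsilon>0$, some $M\in\mathcal M$ unbiased for $a$ satisfies
$$\operatorname{Var}_\omega M\le v(\omega;a)+\varepsilon\qquad\text{for all }\omega .$$

It is convenient to work with the least second moment $g(\omega;a)=v(\omega;a)+\omega(a)^2$. It has three properties:
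$$
\begin{gathered}
\omega(a)^2\le g(\omega;a)\le\|a\|^2,\\
g(\omega;\lambda a+\mu u)=\lambda^2g(\omega;a)+2\lambda\mu\,\omega(a)+\mu^2,\\
g(\omega;a)\text{ is convex in }a .
\end{gathered}\tag{1}
$$
For the upper bound use the values $\pm\|a\|$ with the elements $\frac12(u\pm a/\|a\|)$, or the constant value $0$ if $a=0$. The other two properties come from rescaling and mixing.

The square root of a nonnegative, even, convex function which is homogeneous of degree two is a seminorm. Hence
$$|g(\omega;a)-g(\omega;b)|\le\|a-b\|\,(\|a\|+\|b\|).\tag{2}$$

The bound $v$ is dual to the maximal Fisher information. For a smooth model $\omega=\omega(\theta)$, the information in $M$ is $i(\theta;M)=\sum\dot\omega(e_i)^2/\omega(e_i)$, summed over outcomes of positive probability. This is the maximum of $2\dot\omega(M_1)-\operatorname{Var}_\omega M$ over the values $x_i$. When all measurements are allowed, therefore,
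$$\sup_M i(\theta;M)=\sup_a\{2\dot\omega(a)-v(\omega;a)\}.\tag{3}$$

A unital *JB-algebra* is a complete order unit space with a commutative bilinear product $\circ$, having identity $u$, such that
$$a^2\circ(a\circ b)=a\circ(a^2\circ b),\qquad -u\le a\le u\ \Rightarrow\ 0\le a^2\le u.\tag{4}$$
This agrees with the usual definition by Theorem 2.1 of Alfsen, Shultz and Størmer (1978). The main example is the self-adjoint part of a C\*-algebra, with $a\circ b=\frac12(ab+ba)$. Write $L_ab=a\circ b$. A JB-algebra has a continuous functional calculus, and the maps $U_c=2L_c^2-L_{c^2}$ are positive (Alfsen and Shultz 2003, chapter 1).

These two facts give uniform attainability in a JB-algebra when all measurements are allowed. If $M_1=a$, then
$$M_2-a^2=\sum_iU_{a-x_iu}\,e_i\ \ge\ 0.\tag{5}$$
In the other direction, cover the spectrum of $a$ by a grid $(x_i)$ of mesh $h$. Let $\phi_i$ be the piecewise linear function equal to $1$ at $x_i$ and to $0$ at the other grid points. With $e_i=\phi_i(a)$ we have $M_1=a$ and $M_2\le a^2+\frac14h^2u$. So the bound is uniformly attainable, and
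$$v(\omega;a)=\omega(a^2)-\omega(a)^2.\tag{6}$$
If the model has a quantum score $\ell$, meaning $\dot\omega(b)=\omega(\ell\circ b)$ for all $b$, then (3) becomes Helstrom's number $\omega(\ell^2)$.

For contrast, let the states form the square $[-1,1]^2$, and take $a=\theta_1+\theta_2$. Fix a corner $\theta^0$. Choose $j\in\{1,2\}$ by a fair coin, observe $X_j=\pm1$ with mean $\theta_j$, and report $\theta_1^0+\theta_2^0+2(X_j-\theta_j^0)$. This measurement is unbiased and has variance zero at $\theta^0$. Thus $v=0$ at all four corners. However, the second moment of a fixed unbiased measurement is affine in $\theta$, and it is at least $4$ at $\pm(1,1)$. Its variance is therefore at least $4$ at one of the corners $\pm(1,-1)$.

## 3. Uniform attainability of the variance bound

**Theorem 1.** *Let $V$ be a complete order unit space and $\mathcal M$ an admissible class of measurements. If the variance bound is uniformly attainable, then $V$, with its given order and unit, is a JB-algebra, and (6) holds. Conversely, in every unital JB-algebra the bound for the class of all measurements is uniformly attainable.*

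The converse was proved in Section 2. We obtain the first assertion from a result with a weaker hypothesis, in which nothing is optimized.

**Theorem 2.** *Let $V$ be a complete order unit space and $S:V\to V$ a continuous map with $S(0)=0$. Suppose that*
$$\sigma_\omega(a)^2:=\omega(S(a))-\omega(a)^2\ \ge\ 0$$
*for all states $\omega$ and all $a$, and that*
$$\omega(a)=\max a\quad\Longrightarrow\quad\sigma_\omega(a+b)=\sigma_\omega(b)\ \text{ for all }b.\tag{7}$$
*Then $a\circ b=\frac14\{S(a+b)-S(a-b)\}$ is bilinear and makes $V$ a JB-algebra, with $S(a)=a^2$.*

A quantity whose mean equals its largest possible value is certain to take that value. Condition (7) says that adding such a quantity to another leaves the variance of the latter unchanged.

We use three standard results.

The first is due to Martin (1970). Let $Y$ be a continuous map of a Banach space into itself which is *dissipative*, that is,
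$$\|x-y-h(Y(x)-Y(y))\|\ge\|x-y\|\qquad\text{for all }x,y\text{ and all }h>0.$$
Then $\dot x=Y(x)$ has a unique solution on $[0,\infty)$ from each initial point, and the solution maps do not increase distances.

The second is the theorem of Mazur and Ulam (1932): a surjective isometry of a real normed space is affine.

The third concerns *order derivations*, a notion due to Connes (1974). These are the bounded operators $D$ on $V$ for which $e^{tD}$ is positive for every real $t$. By Evans and Hanche-Olsen (1979), a bounded operator $D$ is an order derivation if and only if, for all states $\omega$,
$$a\ge0,\quad\omega(a)=0\quad\Longrightarrow\quad\omega(Da)=0.\tag{8}$$
The order derivations form a closed Lie algebra $\mathfrak g$; see also Alfsen and Shultz (2001, chapter 1).

The following lemma will give both the distributive law and the Jordan identity.

**Lemma.** *Let $Y:V\to V$ be continuous. Suppose that $\omega(Y(x+a)-Y(x))=0$ for all $x$ whenever $\omega(a)=\max a$. Then $Y$ is affine.*

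*Proof.* Take $x,y\in V$. After exchanging them if necessary, there is a state with $\omega(x-y)=\|x-y\|$. This state maximizes $x-y$, so it annihilates $Y(x)-Y(y)$. Consequently
$$\|x-y-h(Y(x)-Y(y))\|\ge\omega(x-y)=\|x-y\|$$
for every real $h$. Both $Y$ and $-Y$ are thus dissipative. By uniqueness of solutions, their solution maps $\Phi_t$ and $\Phi_{-t}$ are inverse to each other. Neither increases distances, so $\Phi_t$ is a surjective isometry, and hence affine. So is the pointwise limit $Y=\lim_{t\downarrow0}(\Phi_t-\mathrm{id})/t$. ∎

*Proof of Theorem 2.* We prove in turn the distributive law and the two conditions in (4).

*The distributive law.* Write $\Delta_bF(x)=F(x+b)-F(x)$. These difference operators commute. If $\omega(a)=\max a$, then (7) reads
$$\omega(\Delta_aS(x))=2\omega(a)\omega(x)+\omega(a)^2.\tag{9}$$
The right side is affine in $x$, so $\omega(\Delta_a\Delta_b\Delta_cS(x))=0$ for all $b,c,x$. By the lemma, $\Delta_b\Delta_cS$ is affine.

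For arbitrary $a,b,c$, the third difference $T(a,b,c)=\Delta_a\Delta_b\Delta_cS(x)$ is therefore independent of $x$ and linear in $a$. It is also symmetric, and hence trilinear. For any state $\omega$, the sequence $n\mapsto\omega(S(na))$ has constant third difference $\omega(T(a,a,a))$. It is thus a polynomial of degree at most three, and it is nonnegative on all of $\mathbb Z$. It follows that $T(a,a,a)=0$, and by polarization $T=0$.

Now $B(b,c)=\frac12\Delta_b\Delta_cS(x)$ is independent of $x$. It is symmetric and jointly continuous. It is additive in $b$ because
$$\Delta_{b+b'}=\Delta_b+\Delta_{b'}+\Delta_b\Delta_{b'}.$$
So $B$ is a bounded bilinear map. The remainder $R(a)=S(a)-B(a,a)$ is additive and continuous, hence linear. Since
$$0\le\omega(S(ta))=t\,\omega(R(a))+t^2\omega(B(a,a))$$
for all real $t$, we have $R=0$. Thus $a\circ b=B(a,b)$ and $S(a)=a^2$.

Taking $a=tu$ in (9) shows that $u\circ x=x$. Next, let $a\ge0$ and $\omega(a)=0$. Then $\omega$ maximizes $-ta$ for every $t>0$, and (9) gives $\omega(a\circ x)=0$. By (8),
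$$L_x\in\mathfrak g\qquad\text{for every }x\in V.\tag{10}$$

*The Jordan identity.* We use polynomial vector fields, of the kind familiar from Koecher's (1967) imbedding of Jordan algebras in Lie algebras. Let $\mathcal P$ be the space of continuous polynomial maps $X:V\to V$ whose derivative $X'(x)$ lies in $\mathfrak g$ for all $x$. It contains $\mathfrak g$, and by (10) it contains $S$.

The space $\mathcal P$ is closed under the bracket
$$[X,Y](x)=Y'(x)X(x)-X'(x)Y(x).$$
Indeed, by symmetry of second derivatives, the derivative of the bracket is the sum of three terms: the commutator of $Y'(x)$ with $X'(x)$, the derivative of $Y'$ in the direction $X(x)$, and minus the derivative of $X'$ in the direction $Y(x)$. Each term is in $\mathfrak g$.

We claim that
$$Z\in\mathcal P\text{ homogeneous of degree}\ge2,\quad Z(x+tu)\equiv Z(x)\quad\Longrightarrow\quad Z=0.\tag{11}$$
Let $\omega(a)=\max a$. Then $\omega(a)u-a$ is positive and is annihilated by $\omega$. Since $Z'(x)u=0$, condition (8) gives $\omega(Z'(x)a)=0$ for all $x$. Integrating along the direction $a$, we find that $Z$ satisfies the hypothesis of the lemma. So $Z$ is affine, and therefore zero.

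We apply (11) twice. First put $D=L_aL_b-L_bL_a$. This lies in $\mathfrak g$, and $Du=0$. The quadratic field
$$[S,D](x)=D(x^2)-2x\circ Dx$$
is unchanged by $x\mapsto x+tu$, so it vanishes. Set $x=a$ and write $a^3=a\circ a^2$. We have
$$D(a^2)=(L_aL_{a^2}-L_{a^3})b,\qquad Da=(L_a^2-L_{a^2})b .$$
As $b$ is arbitrary,
$$L_{a^3}+2L_a^3=3L_aL_{a^2}.\tag{12}$$

Secondly, put
$$Q(x)=[L_b,S](x)=2x\circ(x\circ b)-x^2\circ b.$$
The cubic field $[S,Q]$ belongs to $\mathcal P$, and by (12)
$$
\begin{aligned}
[S,Q](x)&=Q'(x)x^2-2x\circ Q(x)\\
&=2\,(L_{x^2}L_x+2L_xL_{x^2}-L_{x^3}-2L_x^3)\,b\\
&=2\,(L_{x^2}L_x-L_xL_{x^2})\,b .
\end{aligned}
$$
The last expression is unchanged by $x\mapsto x+tu$. By (11) it vanishes, and this is the Jordan identity.

*The bound on squares.* Squares are positive, because $\omega(a^2)\ge\omega(a)^2$. Let $\|a\|\le1$. By (10) the operator $e^{tL_a}$ is positive. Its norm is therefore
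$$\|e^{tL_a}u\|\le1+|t|+O(t^2).$$
Replacing $t$ by $t/n$, taking $n$th powers and letting $n\to\infty$ gives $\|e^{tL_a}\|\le e^{|t|}$.

A Jordan algebra is power associative, so all even powers of $a$ are squares. Hence, for even $N$ and $t>0$,
$$\frac{t^N}{N!}\,a^N\le\tfrac12(e^{tL_a}+e^{-tL_a})u\le e^tu .$$
Take $t=N=2^k$ and apply $\omega(c)^2\le\omega(c^2)$ repeatedly. This yields
$$\omega(a^2)^{N/2}\le\omega(a^N)\le N!\,e^NN^{-N}.$$
The right side is of order $N^{1/2}$. Letting $k\to\infty$ gives $\omega(a^2)\le1$ for every state, which completes the proof. ∎

**Corollary 1.** *Let $V$ be a complete order unit space. Let $S:V\to V$ be convex with respect to the order, and suppose that*
$$0\le S(a)\le\|a\|^2u,\qquad S(\lambda a+\mu u)=\lambda^2S(a)+2\lambda\mu a+\mu^2u .$$
*Then $V$ is a JB-algebra with $S(a)=a^2$.*

*Proof.* As in Section 2, $\omega(S(\cdot))^{1/2}$ is a seminorm bounded by the norm. The estimate (2) follows, so $S$ is continuous. We have $\sigma_\omega(a)^2=\omega(S(a-\omega(a)u))$, so $\sigma_\omega$ is a seminorm vanishing on $u$.

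Suppose that $\omega(a)=\max a$, and choose $\mu$ such that $c=a+\mu u\ge0$. Then $\omega(c)=\|c\|$, whence
$$\sigma_\omega(a)^2=\sigma_\omega(c)^2\le\|c\|^2-\omega(c)^2=0.$$
The triangle inequality now gives (7), and Theorem 2 applies. ∎

*Proof of Theorem 1.* Uniform attainability says that $\omega\mapsto g(\omega;a)$ is a uniform limit of functions $\omega\mapsto\omega(M_2)$. Since $V$ is complete, $g(\omega;a)=\omega(S(a))$ for some $S(a)\in V$. By (1), the map $S$ satisfies the hypotheses of Corollary 1. ∎

Often it is enough to consider two states at a time.

**Corollary 2.** *Let $V$ be the space of all bounded affine functions on a nonempty convex set $K$, ordered pointwise, and let $\mathcal M$ be admissible. Suppose that for every $a$, every $\varepsilon>0$ and every two points of $K$, some $M\in\mathcal M$ unbiased for $a$ is within $\varepsilon$ of the variance bound at both points. Then $V$ is a JB-algebra.*

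*Proof.* As an infimum of affine functions, $g(\cdot\,;a)$ is concave. Evaluating the given $M_2$ at mixtures of the two points shows that it is also convex on $K$. It is bounded, so its restriction to $K$ is an element $S(a)$ of $V$. The hypotheses of Corollary 1 hold pointwise on $K$, by (1). ∎

This covers every finite-dimensional state space. If such a space is not Jordan algebraic, there are an expectation value and two states whose variance bounds cannot be approached together.

We return to the distributive law. Suppose that each $a\in V$ has, in each state, a probability distribution on $[\min a,\max a]$ with mean $\omega(a)$ and second moment $\omega(S(a))$, where $S:V\to V$ is continuous. Segal's systems of observables are of this kind (Segal 1947, Sherman 1956).

**Corollary 3.** *For such a system the following are equivalent:*

1. *the product $\frac14\{S(a+b)-S(a-b)\}$ is distributive;*
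2. *$\sigma_\omega(a+b)\le\sigma_\omega(a)+\sigma_\omega(b)$ for all $\omega,a,b$;*
3. *condition (7) holds;*
4. *the product makes $V$ a JB-algebra.*

*Proof.* Under the first condition $\sigma_\omega^2$ is a nonnegative quadratic form, which gives the second. If $\omega(a)=\max a$, the distributions of $a$ and $-a$ are degenerate, so the second condition gives the third. Theorem 2 then gives the fourth, which contains the first. ∎

## 4. Fisher information, approximate attainability and composite systems

So far we have required that the measurement and the values attached to its outcomes are both fixed. Barndorff-Nielsen and Gill ask for less. They fix only the measurement and judge it by its Fisher information, leaving a nonlinear estimator to make use of many repetitions. We show that in finite dimension this weaker requirement already forces the Jordan structure.

Let $\dim V<\infty$, and let $\Omega$ be the open cone of functionals which are strictly positive on nonzero positive elements. We now allow arbitrary outcome spaces, so that a measurement has the form
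$$M(A)=\int_Am\,d\mu,\qquad m(x)\ge0,\qquad\int m\,d\mu=u.$$
Taking $\mu=\omega_0\circ M$ for a fixed $\omega_0\in\Omega$, we can arrange that $\omega_0(m(x))=1$. For each $\omega\in\Omega$ the density $p=\omega(m)$ is then bounded above and away from zero.

Consider the model consisting of all states in $\Omega$. The classical Cramér–Rao bound for estimating $\omega(a)$ from the outcome of $M$ is
$$c(\omega;a,M)=\sup_{\tau\in V^*,\ \tau(u)=0}\ \frac{\tau(a)^2}{\int\tau(m)^2p^{-1}d\mu},$$
where $0/0=0$. Call $M$ *uniformly optimal for* $a$ if it minimizes this bound, over all measurements, at every state in $\Omega$.

**Theorem 3.** *Let $V$ be finite-dimensional, and let all measurements be allowed. Every $a\in V$ has a uniformly optimal measurement if and only if $V$ is a JB-algebra.*

*Proof.* We first describe the efficient estimator. Put
$$\mathcal S_\omega=\{\tau(m)/p:\tau\in V^*\},\qquad\mathcal N=\Bigl\{y\in L^2(\mu):\int ym\,d\mu=0\Bigr\}.$$
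These spaces are orthogonal complements in $L^2(p\mu)$, and $\mathcal N$ does not depend on $\omega$. The bound $c$ is finite exactly when $a$ lies in the span of the range of $M$. In that case the solutions of $\int fm\,d\mu=a$ form a coset of $\mathcal N$, and exactly one of them, $f_\omega$, lies in $\mathcal S_\omega$. This solution has least variance. Since it is a score plus a constant, its variance equals $c(\omega;a,M)$.

The coefficients of $f_\omega$ solve a nonsingular linear system which depends analytically on $\omega$. Hence $\omega\mapsto f_\omega$ is a real analytic map from $\Omega$ to $L^\infty(\mu)$. It is unchanged when $\omega$ is rescaled.

In a JB-algebra, (5) holds equally with an integral in place of the sum. The spectral measurement of $a$ is therefore uniformly optimal.

Conversely, let $M$ be uniformly optimal for $a$. We show that $f=f_\omega$ does not depend on $\omega$. For bounded $w\in\mathcal N$ and small $t$, the density $(1+tw)m$ defines a measurement, and $f/(1+tw)$ is an unbiased estimator based on it. Its second moment
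$$\int f^2p\,(1+tw)^{-1}d\mu$$
must be least at $t=0$. Hence $\int wf^2p\,d\mu=0$. The projection of $f^2$ on $\mathcal N$ is bounded, so we may take it for $w$, and we obtain $f^2\in\mathcal S_\omega$.

For all $\omega\in\Omega$, therefore, both $pf$ and $pf^2$ lie in the fixed space $\{\tau(m):\tau\in V^*\}$. Differentiate with respect to $\omega$ in a direction $\tau$, and put $s=\tau(m)/p$. We find
$$\dot f\in\mathcal N,\qquad\dot f+fs\in\mathcal S_\omega,\qquad2f\dot f+f^2s\in\mathcal S_\omega.\tag{13}$$
Suppose that $f^{k-1}$ and $f^k$ lie in $\mathcal S_\omega$, as they do for $k=1$. Choose $\tau$ so that $s=f^{k-1}$. The first two relations in (13) give $\dot f=0$, and the third then gives $f^{k+1}\in\mathcal S_\omega$. By induction $\mathcal S_\omega$ contains all polynomials in $f_\omega$. In particular, up to null sets, $f_\omega$ takes at most $\dim V$ values.

Choose $\omega$ at which the number of values is largest. For $\omega'$ close to $\omega$, the function $f_{\omega'}$ is uniformly close to $f_\omega$, so its ranges on different level sets of $f_\omega$ are disjoint. By maximality it is constant on each level set, and hence is a polynomial in $f_\omega$. Thus
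$$f_{\omega'}-f_\omega\in\mathcal S_\omega\cap\mathcal N=\{0\}.$$
By analyticity $f_\omega$ is the same function $f$ throughout $\Omega$.

Reporting $f$ gives a finite-valued unbiased measurement. Its variance is no larger than that of any other at interior states, and by continuity the same holds at all states. Theorem 1 now applies. ∎

In a finite-dimensional theory which is not Jordan algebraic, some expectation value therefore has the defect found by Barndorff-Nielsen and Gill for curved models. Every fixed measurement is inefficient for it at some interior state.

Since Corollary 1 holds in every dimension, it has an approximate form in which the dimension does not appear.

**Theorem 4.** *For every $\delta>0$ there is an $\varepsilon>0$, depending on $\delta$ alone, with the following property. Let $V$ be a complete order unit space and $\mathcal M$ an admissible class. Suppose that each $a$ has an unbiased measurement in $\mathcal M$ whose variance is at most $v(\omega;a)+\varepsilon\|a\|^2$ in all states. Let $S(a)$ be its second moment, and put $a\circ b=\frac14\{S(a+b)-S(a-b)\}$. Then, for all $a,b,c$ in the unit ball,*
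$$\|(a+b)\circ c-a\circ c-b\circ c\|\le\delta,\qquad\|S(a)\circ(a\circ b)-a\circ(S(a)\circ b)\|\le\delta .$$

*Proof.* If not, there are systems $(V_n,S_n)$ satisfying the hypothesis with $\varepsilon=1/n$, and elements $a_n,b_n,c_n$ violating the conclusion. Let $\mathbf V$ be the space of bounded sequences $(x_n)$, with $x_n\in V_n$, modulo null sequences. Call a class positive if $\liminf\min x_n\ge0$. Then $\mathbf V$ is a complete order unit space, with norm $\limsup\|x_n\|$.

For all states of $V_n$ we have
$$|\omega(S_n(x))-g(\omega;x)|\le\|x\|^2/n.$$
By (2), the formula $\mathbf S((x_n))=(S_n(x_n))$ defines a map on $\mathbf V$. By (1), this map satisfies the hypotheses of Corollary 1. So $\mathbf V$ is a JB-algebra, and its product is computed term by term. Both defects at $a_n,b_n,c_n$ therefore tend to zero, which is a contradiction. ∎

Finally we single out complex quantum theory. Let $H_2$ be the space of $2\times2$ complex Hermitian matrices. By a *composite* of $V$ with a spin-half particle we mean a complete order unit structure on $W=V\otimes H_2$, with unit $u\otimes\mathbf 1$, in which products of positive elements are positive and products of states are states. The equality $W=V\otimes H_2$ expresses local tomography: a joint state is determined by separate measurements on the two parts.

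We use a theorem of Hanche-Olsen (1985), as Barnum and Wilce (2014) did in finite dimension. It states that a unital JB-algebra $V$ is the self-adjoint part of a C\*-algebra if $V\otimes H_2$ is a JB-algebra in which
$$(a\otimes\mathbf1)\circ(b\otimes y)=(a\circ b)\otimes y,\qquad(u\otimes x)\circ(b\otimes y)=b\otimes(x\circ y).\tag{14}$$

**Theorem 5.** *Let all finite-valued measurements be allowed. A complete order unit space $V$ is the self-adjoint part of a unital C\*-algebra if and only if the variance bound is uniformly attainable both in $V$ and in some composite of $V$ with a spin-half particle.*

*Proof.* For a C\*-algebra $\mathfrak A$, take as composite the self-adjoint $2\times2$ matrices over $\mathfrak A$.

Conversely, Theorem 1 makes $V$ and $W$ into JB-algebras, and we must verify (14). A positive unital map $\Phi$ carries measurements to measurements. By Section 2 it therefore satisfies $\Phi(a)^2\le\Phi(a^2)$. Applied to $a\mapsto a\otimes\mathbf1$, this shows that
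$$d=a^2\otimes\mathbf1-(a\otimes\mathbf1)^2\ge0 .$$
For any state $\rho$ of $H_2$, the map $\mathrm{id}\otimes\rho$ is positive and unital, and the same inequality gives $(\mathrm{id}\otimes\rho)d\le0$. Hence $(\mathrm{id}\otimes\rho)d=0$ for all $\rho$, and $d=0$. So $a\mapsto a\otimes\mathbf1$ is a Jordan homomorphism. By the same argument, so is $x\mapsto u\otimes x$.

Let $q$ be a projector in $H_2$, and let $P$ be the idempotent $u\otimes q$. Write $W_1$ and $W_0$ for the eigenspaces of $L_P$ with eigenvalues $1$ and $0$. We use three standard facts (Alfsen and Shultz 2003, chapter 1). These eigenspaces are subalgebras with $W_1\circ W_0=0$. They contain the order intervals $[0,P]$ and $[0,u\otimes\mathbf1-P]$ respectively. And $L_w$ commutes with $L_P$ for every $w\in W_1+W_0$.

It follows that $V\otimes q\subset W_1$ and $V\otimes(\mathbf1-q)\subset W_0$. Taking the $W_1$ component of
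$$(a\otimes\mathbf1)\circ(b\otimes\mathbf1)=(a\circ b)\otimes\mathbf1$$
gives $(a\otimes\mathbf1)\circ(b\otimes q)=(a\circ b)\otimes q$. Projectors span $H_2$, so the first identity in (14) holds. Since $b\otimes\mathbf1\in W_1+W_0$, we also have
$$L_P(b\otimes y)=L_PL_{b\otimes\mathbf1}(u\otimes y)=L_{b\otimes\mathbf1}L_P(u\otimes y)=b\otimes(q\circ y).$$
This gives the second identity. ∎

Some assumption on the supply of measurements is needed in Theorem 1. On any finite-dimensional state space one could allow just one measurement, whose elements form a basis of $V$, together with arbitrary processing of its outcome. The bound would then be uniformly attainable for trivial reasons. Two questions remain open here. Theorem 4 gives no explicit value of $\varepsilon$, and we have not shown that its approximate identities place $V$ close to an exact Jordan algebra. Nor have we extended Theorem 3 to infinite dimension.

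In summary, quantum theory needs adaptive measurements for general parameters, but not for expectation values of a completely unknown state. Among theories which admit all two-valued measurements, only the Jordan algebraic ones can share this property. The product of observables, the formula (6) for the variance, and through (3) the quantum information itself, can all be derived from it.

## References

Alfsen E M and Shultz F W 2001 *State Spaces of Operator Algebras* (Boston: Birkhäuser)

Alfsen E M and Shultz F W 2003 *Geometry of State Spaces of Operator Algebras* (Boston: Birkhäuser)

Alfsen E M, Shultz F W and Størmer E 1978 A Gelfand–Neumark theorem for Jordan algebras *Adv. Math.* **28** 11–56

Barndorff-Nielsen O E and Gill R D 2000 Fisher information in quantum statistics *J. Phys. A* **33** 4481–4490; quant-ph/9808009

Barnum H and Hilgert J 2019 Strongly symmetric spectral convex bodies are Jordan algebra state spaces, arXiv:1904.03753

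Barnum H, Ududec C and van de Wetering J 2023 Self-duality and Jordan structure of quantum theory follow from homogeneity and pure transitivity, arXiv:2306.00362

Barnum H and Wilce A 2014 Local tomography and the Jordan structure of quantum theory *Found. Phys.* **44** 192–212

Braunstein S L and Caves C M 1994 Statistical distance and the geometry of quantum states *Phys. Rev. Lett.* **72** 3439–3443

Ciaglia F M, Jost J and Schwachhöfer L J 2023 Information geometry, Jordan algebras, and a coadjoint orbit-like construction *SIGMA* **19** 078

Connes A 1974 Caractérisation des espaces vectoriels ordonnés sous-jacents aux algèbres de von Neumann *Ann. Inst. Fourier* **24** 121–155

Evans D E and Hanche-Olsen H 1979 The generators of positive semigroups *J. Funct. Anal.* **32** 207–212

Hanche-Olsen H 1985 JB-algebras with tensor products are C\*-algebras *Lecture Notes in Mathematics* **1132** (Berlin: Springer) 223–229

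Holevo A S 1982 *Probabilistic and Statistical Aspects of Quantum Theory* (Amsterdam: North-Holland)

Iochum B and Shultz F W 1983 Normal state spaces of Jordan and von Neumann algebras *J. Funct. Anal.* **50** 317–328

Jordan P, von Neumann J and Wigner E 1934 On an algebraic generalization of the quantum mechanical formalism *Ann. Math.* **35** 29–64

Kadison R V 1952 A generalized Schwarz inequality and algebraic invariants for operator algebras *Ann. Math.* **56** 494–503

Koecher M 1967 Imbedding of Jordan algebras into Lie algebras I *Amer. J. Math.* **89** 787–816

Lowdenslager D B 1957 On postulates for general quantum mechanics *Proc. Amer. Math. Soc.* **8** 88–91

Martin R H 1970 A global existence theorem for autonomous differential equations in a Banach space *Proc. Amer. Math. Soc.* **26** 307–314

Mazur S and Ulam S 1932 Sur les transformations isométriques d'espaces vectoriels normés *C. R. Acad. Sci. Paris* **194** 946–948

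Nakahira K 2026 Two operational principles single out quantum theory, arXiv:2605.23217

Roelands M and Tiersma S 2025 An order-theoretic characterization of JB-algebras, arXiv preprint

Segal I E 1947 Postulates for general quantum mechanics *Ann. Math.* **48** 930–948

Sherman S 1956 On Segal's postulates for general quantum mechanics *Ann. Math.* **64** 593–601

Walsh C 2018 Gauge-reversing maps on cones, and Hilbert and Thompson isometries *Geom. Topol.* **22** 55–104

Wootters W K 1981 Statistical distance and Hilbert space *Phys. Rev. D* **23** 357–362
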